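\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\Trunc}{\mathsf{T}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\tO}{\widetilde O}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}
\newcommand{\ket}[1]{\lvert #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Ground state estimation below the Heisenberg limit]{Ground state energy
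estimation below the Heisenberg limit for gapped Hamiltonians with compressible
ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The truncated power method solves the Guided Local Hamiltonian Problem in classical polynomial time when the guiding state is sparse and the ground state $\psi$ has polynomially bounded $\ell_1$-norm. We ask whether this promise also helps a quantum computer. We show that it does when the Hamiltonian is given explicitly and $\psi$ is nondegenerate and gapped. With the other parameters fixed, the ground state energy can be estimated to error $\varepsilon$ using $\tO(\norm{\psi}_1\varepsilon^{-1/2})$ gates, and a Pauli expectation value using $\tO(\norm{\psi}_1^{2/3}\varepsilon^{-2/3})$ gates. No quantum RAM is needed. For sparse Hamiltonians with inverse polylogarithmic gap, both rates are optimal in the query model, up to logarithms, wherever they are below the Heisenberg rate $1/\varepsilon$. For the energy, the governing quantity is $\sum_i\min\{1,\Delta\abs{\psi_i}^2/\varepsilon\}$, where $\Delta$ is the gap. It controls the cost of our algorithm, and for $\varepsilon\le\Delta/100$ it is a query lower bound in a neighborhood of every Hamiltonian with that gap.
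\end{abstract}

\maketitle

\section{Introduction}

Phase estimation \cite{Kit} finds a ground state energy to error $\varepsilon$ at a cost proportional to $1/\varepsilon$, provided that a guiding state overlapping the ground state is available. This task is known as the Guided Local Hamiltonian Problem (GLHP) \cite{GL}, and the rate $1/\varepsilon$ as the Heisenberg limit. The best general quantum algorithms have this rate \cite{LT,JW}. It cannot be improved in the worst case, whether the Hamiltonian is accessed through its time evolution \cite{SdW} or through its matrix entries \cite{Pat}.

Chandra, Wang, and Zhang \cite{CWZ} recently showed that GLHP with a sparse guiding state is classically easy if the ground state $\psi$ has small $\ell_1$-norm. They analyze the truncated power method (TPM) \cite{YZ,Kir} and compare its runtime with that of the quantum algorithm of Lin and Tong \cite{LT}. In this comparison, only the classical algorithm makes use of the promise on $\norm{\psi}_1$ to estimate the energy.

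In this work, we ask what a quantum algorithm can do with the same promise. For gapped Hamiltonians, it can beat the Heisenberg limit. The exponent of $1/\varepsilon$ drops to $1/2$ for the energy and to $2/3$ for other observables, and we prove that neither exponent can be lowered in the query model.

We use the input model of \cite{CWZ}. The $n$-qubit Hamiltonian is a real combination $H=\sum_{j=1}^M\alpha_jP_j$ of Pauli strings, and $\alpha\coloneqq\sum_j\abs{\alpha_j}$. The guiding state $\vin$ is an explicit sparse vector with $\abs{\ip{\vin}{\psi}}^2\ge\delta$. We assume throughout that $\psi$ is nondegenerate and that the spectral gap is at least $\Delta$, and we write $\kappa\coloneqq\alpha/\Delta$. Table~\ref{tab} lists the runtimes under the promise $\norm{\psi}_1^2\le\chi$. The bounds $\delta$, $\Delta$, and $\chi$ are known to the algorithm.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{2.1}
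\begin{tabular}{lccc}
\toprule
Task & TPM \cite{CWZ} & Earlier quantum & This work\\
\midrule
Energy
 & $\chi\kappa^2\max\Bigl(\dfrac1\delta,\dfrac\alpha\varepsilon\Bigr)$
 & $\dfrac1{\sqrt\delta}+\dfrac\Delta\varepsilon$
 & $\dfrac1{\sqrt\delta}+\sqrt{\dfrac{\chi\Delta}{\varepsilon}}$\\
Expectation value
 & $\chi\kappa^2\max\Bigl(\dfrac1\delta,\dfrac1{\varepsilon^2}\Bigr)$
 & $\dfrac1{\sqrt\delta}+\dfrac1\varepsilon$
 & $\dfrac1{\sqrt\delta}+\dfrac{\chi^{1/3}}{\varepsilon^{2/3}}$\\
Classical description
 & $\chi\kappa^2\max\Bigl(\dfrac1\delta,\dfrac1\eta\Bigr)$
 & $\dfrac{\chi}{\sqrt\delta\,\eta^{3/2}}$
 & $\dfrac1{\sqrt\delta}+\dfrac\chi\eta$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Runtimes divided by $M\kappa$, for additive error $\varepsilon$ (with $\varepsilon\le\Delta$ in the first row) or infidelity $\eta$. Polylogarithmic factors and the cost of loading $\vin$ are omitted. The TPM column follows from the preparation bound of \cite{CWZ}. The earlier quantum bounds combine \cite{LT} with phase estimation, amplitude estimation \cite{BHMT}, and the tomography theorem of \cite{CWZ}, respectively.}
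\label{tab}
\end{table}

Three comments on Table~\ref{tab} are in order.
\begin{enumerate}
\item The $\ell_1$-norm enters the energy bound only through the \emph{effective support size}
\begin{equation}\label{eq:K}
 K_\theta(\psi)\coloneqq\sum_i\min\{1,\abs{\psi_i}^2/\theta\},\qquad\theta=\varepsilon/\Delta,
\end{equation}
which is at most $\min\{\sqrt{\chi/\theta},1/\theta\}$. For $\theta\le1/100$, we prove that $\Omega(K_\theta(\psi))$ queries are needed near \emph{every} gapped Hamiltonian (Theorem~\ref{thm:local}). So for sparse Hamiltonians with polylogarithmic $\kappa$, the Heisenberg limit holds near $H$ exactly when $K_\theta(\psi)$ is close to its maximum $1/\theta$, up to logarithms.
\item For sparse Hamiltonians with polylogarithmic $\kappa$ and constant $\delta$, all three new bounds are tight in the query model, once the first two are capped at $1/\varepsilon$ (Theorem~\ref{thm:minimax}). We do not claim optimality in $\kappa$. Unlike the main estimation theorem of \cite{CWZ}, our algorithms need a gap.
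\item There is no conflict with the known lower bounds. The bound of \cite{Pat} makes no promise on $\psi$. With black-box access to $e^{iH}$ alone, as in \cite{SdW}, the promise is useless, since $H=\operatorname{diag}(E_0,1)$ already needs $\Omega(1/\varepsilon)$ queries. Our algorithm reads some rows of $H$ classically. It also runs many copies of a circuit side by side, so it uses far more qubits than phase estimation.
\end{enumerate}

We now turn to related work. The analysis of TPM has been extended to other notions of approximate sparsity in \cite{HMWW,Raj}, and \cite{Raj} also treats sample-based quantum diagonalization. These methods report the energy of a sparse vector. A $k$-sparse unit vector has energy error at least $\Delta$ times the weight of $\psi$ outside its $k$ largest entries, and this weight can be of order $\chi/k$. Such methods may therefore need about $\chi\Delta/\varepsilon$ basis states, the square of the number that we keep.

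Rates of $\varepsilon^{-1/2}$ were known under different promises: for sums of projectors whose expectation values are known to be small \cite{Sim}, and for Hamiltonians given as sums of squares with energy near zero \cite{King}. Ding and Lin \cite{DL} use a high-fidelity guiding state to shorten circuits, while the total cost keeps the Heisenberg rate. The general plan of treating a main part exactly and estimating a remainder appears in semistochastic Monte Carlo \cite{Pet} and in quantum integration \cite{Nov}.

\subsection{Technical overview}

Suppose that we know a sparse unit vector $x$ whose infidelity with $\psi$ is at most $w$, and a good estimate $E$ of the ground state energy $E_0$. Write $H-E$ in block form with respect to $x$ and its orthogonal complement. The corner entry has size $O(\alpha w)$ and the off-diagonal blocks have size $O(\alpha\sqrt w)$. Both can be computed classically. We may therefore stretch the direction of $x$ by $1/\sqrt w$ and keep the normalization $O(\alpha)$. This gives the \emph{stretched Hamiltonian}
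\begin{equation}\label{eq:A}
 A\coloneqq D(H-E)D,\qquad D\coloneqq w^{-1/2}xx^\dagger+Q,\qquad Q\coloneqq I-xx^\dagger .
\end{equation}

The gap of $A$ is still about $\Delta$ or more, but its lowest eigenvalue is of order $(E_0-E)/w$. Estimating this eigenvalue gives $E_0$ to error $\varepsilon$ with about $\alpha w/\varepsilon$ uses of $H$. A $k$-sparse $x$ can achieve $w\approx\chi/k$, and we will find one with about $\kappa k$ uses of $H$. Balancing the two costs gives $k\approx\sqrt{\chi\Delta/\varepsilon}$.

The same matrix serves to find $x$. If $\psi$ is proportional to $x+\sqrt w\,u$ with $u\perp x$, then the ground state of $A$ is nearly proportional to $x+u$. Tomography at \emph{constant} accuracy thus reveals the error of $x$, and after correcting and truncating $x$ we can halve $w$. This resembles the Jacobi--Davidson method \cite{SV} and the iterative refinement of quantum linear solvers \cite{MFT}.

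One obstacle remains. Each use of $A$ consults a table of at least $k$ entries. Without quantum RAM this costs at least $k$ gates, which would cancel the gain. However, the gap lets us replace one long evolution by $k$ short evolutions in parallel, and $k$ parallel lookups cost little more than one, by the sorting technique of Beals et al.~\cite{Bea}. Huggins, Khattar, and Wiebe \cite{HKW} have previously combined parallel phase estimation with shared data loading.

For the lower bound, we divide the basis into about $K_\theta(\psi)$ blocks and perturb the diagonal of $H$ on each block according to one hidden bit. Flipping a typical bit moves the energy by more than $2\varepsilon$, so the adversary method \cite{Amb} applies.

\section{Algorithm and main results}

\subsection{Notation and setup}

We write $\ip xy=x^\dagger y$, and $\norm\cdot$ denotes the Euclidean or operator norm. The Hamiltonian $H$ and the parameters $M,\alpha,\Delta,\delta,\kappa$ are as in the introduction. Note that $\Delta\le2\alpha$. The vector $\vin$ has $S$ nonzero entries, and we abbreviate
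\[
 t_0\coloneqq(M\kappa+S)/\sqrt\delta .
\]
Up to logarithms, this is the time that \cite{LT} needs to prepare one copy of $\psi$.

The truncation $\Trunc_k(y)$ keeps $k$ entries of $y$ of largest modulus. The \emph{tail weight} is $\tau_k(y)\coloneqq\norm{y-\Trunc_k(y)}^2$. Its square root is the distance from $y$ to the set of $k$-sparse vectors, so $\sqrt{\tau_k}$ is $1$-Lipschitz. For $0<\theta\le1$ and $0<p\le2$,
\begin{equation}\label{eq:basic}
 \tau_k(\psi)\le\frac{\norm\psi_1^2}{k},\qquad
 K_\theta(\psi)=\min_{\ell\ge0}\Bigl(\ell+\frac{\tau_\ell(\psi)}{\theta}\Bigr),\qquad
 K_\theta(\psi)\le\frac{\norm\psi_p^p}{\theta^{p/2}}.
\end{equation}
The first bound holds because each discarded entry has modulus at most $\norm\psi_1/k$. The minimum is attained by keeping the entries with $\abs{\psi_i}^2\ge\theta$. The last bound follows from $\min\{1,t\}\le t^{p/2}$.

\emph{Time} counts one- and two-qubit gates, measurements, and classical arithmetic operations. Circuits may depend on earlier measurement outcomes. As in \cite{CWZ}, an operation on basis labels, such as a comparison, a swap, or a Pauli string, has unit cost. Literal gate counts are larger by a factor $O(n)$. The notation $\tO$ hides factors polylogarithmic in the parameters.

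In the \emph{query model}, $H$ is instead a Hermitian matrix with at most $d$ nonzero entries per row, and $\alpha$ is $d$ times a known bound on their moduli. A query returns the positions and values of the nonzero entries in one row, and may be made in superposition. All other operations are free.

\subsection{Algorithm}

Algorithm~\ref{alg} maintains a $k$-sparse unit vector $x$, a scale $w$, and an energy estimate $E$. Inside each subroutine, $A$ is the matrix \eqref{eq:A} formed from the current values of $(x,w,E)$, and $P$ is the projector onto its ground state. We fix $\sigma_0\coloneqq10^{-3}$.

\begin{algorithm}[htbp]
\caption{Stretch and truncate}\label{alg}
\begin{algorithmic}[1]
\Require $H,\vin,\Delta,\delta$; an integer $k\ge1$; targets $w_*\in(0,1]$ and $\sigma_*\in(0,\sigma_0]$.
\State Obtain $x$ and $E$ from Lemma~\ref{lem:init}, and set $w\gets1$
\While{$w>w_*$}
 \State $x'\gets\textsc{Vector}(x,w,E)$; \ $E'\gets\textsc{Energy}(x,w,E,\sigma_0/2)$
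 \State $(x,w,E)\gets(x',w/2,E')$
\EndWhile
\State \Return $(x,w,\textsc{Energy}(x,w,E,\sigma_*))$
\Statex
\Function{Vector}{$x,w,E$}
 \State $\hat y\gets$ estimate of $Px$ from Lemma~\ref{lem:tomo}, with $\ell=2k$ and $\zeta=\sigma_0$
 \State $z\gets x+\sqrt w\,Q\hat y/\ip{x}{\hat y}$
 \State \Return $\Trunc_k(z)/\norm{\Trunc_k(z)}$
\EndFunction
\Statex
\Function{Energy}{$x,w,E,\sigma$}
 \For{$\lceil3\log(2\sigma_0/\sigma)\rceil$ rounds}
  \State $\hat a\gets$ estimate of $\ip{x}{e^{iA/\Delta}Px}$ to error $\sigma/30$ from Lemma~\ref{lem:scalar}
  \State $E\gets E+w\Delta\arg\hat a$
 \EndFor
 \State \Return $E$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

In the next three theorems, $H$ has a nondegenerate ground state and gap at least $\Delta$, and the positive integer $k$ is part of the input. Each algorithm succeeds with probability at least $2/3$. In the query model, each makes $\tO(\kappa(\delta^{-1/2}+k))$ queries.

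\begin{theorem}[Ground state energy]\label{thm:energy}
Let $0<\varepsilon\le\Delta$ and $k\ge K_{\varepsilon/\Delta}(\psi)$. A quantum algorithm estimates $E_0$ to error $\varepsilon$ in time $\tO(t_0+M\kappa k)$. If $\norm\psi_1^2\le\chi$, one may take $k=\lceil\min\{\sqrt{\chi\Delta/\varepsilon},\Delta/\varepsilon\}\rceil$.
\end{theorem}

\begin{theorem}[Expectation values]\label{thm:obs}
Let $B$ be a real combination of at most $M$ Pauli strings whose coefficients have absolute sum at most $1$. Let $0<\varepsilon<1$ and suppose $\tau_k(\psi)\le k^2\varepsilon^2$. A quantum algorithm estimates $\ip{\psi}{B\psi}$ to error $\varepsilon$ in time $\tO(t_0+M\kappa k)$. If $\norm\psi_1^2\le\chi$, one may take $k=\lceil\min\{\chi^{1/3}\varepsilon^{-2/3},1/\varepsilon\}\rceil$.
\end{theorem}

The third theorem is a by-product of the first.

\begin{theorem}[Classical description]\label{thm:vector}
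Let $0<\eta<1$ and suppose $\tau_k(\psi)\le10^{-4}\eta$. A quantum algorithm outputs the entries of a $k$-sparse unit vector $x$ with $\abs{\ip x\psi}^2\ge1-\eta$ in time $\tO(t_0+M\kappa k)$. If $\norm\psi_1^2\le\chi$, one may take $k=\lceil10^4\chi/\eta\rceil$.
\end{theorem}

The stated choices of $k$ follow from \eqref{eq:basic} and $\tau_k(\psi)\le1$. Theorems~\ref{thm:energy} and~\ref{thm:vector} are proved in Section~\ref{sec:energy}, and Theorem~\ref{thm:obs} in Section~\ref{sec:obs}. The lower bounds are stated and proved in Section~\ref{sec:lower}.

\subsection{Circuit cost}

A circuit $U$ is a \emph{block-encoding} of a matrix $C$ with normalization $\beta$ if the block of $U$ in which all ancillas are zero equals $C/\beta$. Normalizations multiply under products, and add, weighted by the moduli of the coefficients, under linear combinations \cite{GSLW}. A block-encoding $U_H$ of $H$ with normalization $\alpha$ takes time $\tO(M)$, or $O(1)$ queries in the query model. We use the following standard results.

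\begin{fact}[\cite{GSLW,LT}]\label{fact}
Let $C$ be Hermitian and block-encoded with normalization $\beta$. The following operations and their controlled versions can be implemented to error $\xi$, where $\tO$ includes factors $\log(1/\xi)$.
\begin{enumerate}
\item[(a)] The evolution $e^{itC}$, with $\tO(1+\beta\abs t)$ uses of the block-encoding.
\item[(b)] The reflection about the eigenspaces of $C$ below $\mu\in[-\beta,\beta]$, with $\tO(\beta/g)$ uses, if no eigenvalue is within $g\le\beta$ of $\mu$.
\item[(c)] A unitary taking a unit vector $v$ to $\Pi v/\norm{\Pi v}$, with $\tO(p^{-1/2})$ controlled reflections about $v$ and about the projector $\Pi$, if $\norm{\Pi v}^2\ge p$.
\end{enumerate}
\end{fact}

As usual, the rotation angles in these constructions, which depend only on the numerical parameters, are regarded as precomputed. We take $\xi$, and the precision of all other rotations, to be a sufficiently small inverse polynomial. The output distribution then changes by at most $0.01$, so we treat all these operations as exact.

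A \emph{lookup in a table of size $L$} is a map $\ket i\ket z\mapsto\ket i\ket{z\oplus f(i)}$, where $f$ is classically known and has at most $L$ nonzero values. Its arguments and values are basis labels or numbers. A \emph{$(G,L)$-circuit} consists of $\tO(G)$ steps. Each step is a possibly controlled use of $U_H^{\pm1}$, a lookup in a table of size $\tO(L)$, or a unit-cost operation. Inverses and controlled versions of $(G,L)$-circuits are again $(G,L)$-circuits.

The next three lemmas adapt known techniques. We include proofs because we need their costs in this form.

\begin{lemma}[Shared lookups, after \cite{Bea,GR}]\label{lem:batch}
One can run $m$ copies of a $(G,L)$-circuit on disjoint registers in time $\tO(G(Mm+L))$. Every known $L$-sparse unit vector is prepared by a $(1,L)$-circuit, whose tables can be computed in time $\tO(L)$.
\end{lemma}

\begin{proof}
Run the copies in lockstep. It suffices to perform $m$ lookups in one table in time $\tO(m+L)$. Form one record for each table entry and one for each request. Sort the records by address with a sorting network, placing table entries before requests with the same address. Scan the list, and give each request the value of its predecessor if their addresses agree, and zero otherwise. Then sort the records back into their original order. This Boolean circuit has size $\tO(m+L)$. Run it reversibly, add the answers to the target registers, and uncompute.

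To prepare a sparse vector, number its nonzero entries $1,\dots,L$. Prepare their moduli on $\lceil\log_2L\rceil$ qubits, one qubit at a time, looking up each rotation angle from the preceding qubits and then erasing it. Further lookups apply the phase, write the basis label from the number, and erase the number from the label.
\end{proof}

\begin{lemma}[Parallel amplitude estimation, after \cite{Kit,OWY}]\label{lem:scalar}
Let $W$ be a $(G,L)$-circuit and $0<\zeta,\vartheta<1$. With probability at least $1-\vartheta$, the amplitude $\langle0|W|0\rangle$ can be estimated to error $\zeta$ in time $\tO(G(M/\zeta+L))$.
\end{lemma}

\begin{proof}
We estimate the real part $b$, and the imaginary part is handled in the same way. Regard all qubits of $W$ as ancillas. Then $(W+W^\dagger)/2$ gives a block-encoding of the $1\times1$ matrix $b$. By Fact~\ref{fact}(a), some $(G,L)$-circuit maps $\ket0$ to $e^{ib}\ket0$. Controlling $m$ copies of it on one qubit in state $\ket+$, fanned out by CNOT gates, gives that qubit the relative phase $mb$. Logarithmically many repetitions, measured in the $X$ and $Y$ bases, determine $mb$ modulo $2\pi$ to error $1$ with high probability.

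Suppose that $\abs{\hat b-b}\le1/m$, which holds for $\hat b=0$ and $m=1$. An estimate of $2mb$ modulo $2\pi$ leaves candidates for $b$ spaced $\pi/m$ apart, one of which has error at most $1/(2m)$. That candidate is within $3/(2m)<\pi/(2m)$ of $\hat b$, so it is the one nearest to $\hat b$. Double $m$ until $m\ge2/\zeta$, and apply Lemma~\ref{lem:batch}.
\end{proof}

\begin{lemma}[Sparse tomography, after \cite{KP}; see also \cite{Sen}]\label{lem:tomo}
Let $W$ be a $(G,L)$-circuit, and let $y$ be the component of $W\ket0$ in which the ancillas are zero. Let $\ell\ge1$ and $0<\zeta,\vartheta<1$. In time $\tO(G(M\ell+L)\zeta^{-4}\vartheta^{-2})$, one can find a vector $\hat y$ supported inside the support of $y$ such that, with probability at least $1-\vartheta$,
\[
 \norm{\hat y-y}\le\sqrt{\tau_\ell(y)}+\zeta .
\]
\end{lemma}

\begin{proof}
Measure $m=\lceil2\ell/(\vartheta\zeta^2)\rceil$ copies of $W\ket0$, and let $F$ be the set of labels seen with zero ancillas. Let $Z$ be the weight of those among the $\ell$ largest entries of $y$ that lie outside $F$. Since $t(1-t)^m\le1/m$ on $[0,1]$, we have $\mathbb EZ\le\ell/m$.

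If $F$ is empty, output zero. Otherwise let $f$ be the uniform unit vector on $F$. Controlled on a qubit in state $\ket+$, prepare either $f$ with zero ancillas or $W\ket0$. Measure the control in the $X$ basis and everything else in the computational basis. For $i\in F$, the outcome $(\pm,0,i)$ has probability $\abs{f_i\pm y_i}^2/4$. Record $\pm\sqrt{\abs F}\,e_i$ on this outcome, and zero on all others. The record has squared norm at most $m$, and its mean is the real part of the restriction $y_F$. A phase gate on the control gives the imaginary part.

Average $m'=\lceil4m/(\vartheta\zeta^2)\rceil$ records for each part to obtain $\hat y$. Then $\mathbb E\norm{\hat y-y_F}^2\le2m/m'$, and
\[
 \norm{\hat y-y}^2\le\tau_\ell(y)+Z+\norm{\hat y-y_F}^2 .
\]
The last two terms have total expectation at most $\vartheta\zeta^2$. Markov's inequality gives the error bound, and Lemma~\ref{lem:batch} gives the time bound.
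\end{proof}

Our algorithms call Lemmas~\ref{lem:scalar} and~\ref{lem:tomo} polylogarithmically many times, and always call the latter with constant $\zeta$. We take $\vartheta$ inverse polylogarithmic, so that all calls succeed with probability at least $0.99$. From now on we assume that they do.

\section{Ground state energy estimation}\label{sec:energy}

As in \cite{Kir,CWZ}, we measure the progress of a unit vector $x$ by the tangent of its angle with $\psi$,
\[
 T(x)\coloneqq\sqrt{1-\abs{\ip x\psi}^2}\big/\abs{\ip x\psi}.
\]
We track the error of the energy on the same scale.

\begin{definition}[Accurate triples]
Let $0<\sigma\le\sigma_0$. A triple $(x,w,E)$ is \emph{$\sigma$-accurate} if $x$ is a $k$-sparse unit vector,
\[
 0<w\le1,\qquad T(x)^2\le w,\qquad\abs{E-E_0}\le\sigma w\Delta .
\]
\end{definition}

For such a triple, define $\bar\psi$, $u$, and $y_0$ by
\begin{equation}\label{eq:u}
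 \bar\psi\coloneqq\frac{\psi}{\ip x\psi}=x+\sqrt w\,u,\qquad y_0\coloneqq\frac{x+u}{1+\norm u^2}.
\end{equation}
Then $u\perp x$ and $\norm u=T(x)/\sqrt w\le1$. In particular, $1\le\norm{\bar\psi}^2\le2$ and $\ip x{y_0}\ge1/2$.

\subsection{Auxiliary estimates}

The first lemma describes the spectrum of the stretched Hamiltonian, and the second shows that it is cheap to implement.

\begin{lemma}[Stretching]\label{lem:stretch}
Let $(x,w,E)$ be $\sigma$-accurate, and let $\lambda$ be the lowest eigenvalue of $A$.
\begin{enumerate}
\item[(i)] We have $\abs\lambda\le\sigma\Delta$, and all other eigenvalues of $A$ are at least $(1-\sigma)\Delta$.
\item[(ii)] We have $\norm{Px-y_0}\le2\sigma$, and hence $\ip x{Px}\ge1/3$.
\item[(iii)] We have $w\lambda=c\,(E_0-E)$ for some $c\in[1/3,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A_0\coloneqq D(H-E_0)D$ is positive semidefinite. Its kernel is spanned by $D^{-1}\bar\psi=\sqrt w\,(x+u)$. Let $\phi_0$ be the normalization of $x+u$, so that $\phi_0\phi_0^\dagger x=y_0$. If $z\perp D\psi$, then $Dz\perp\psi$, and $D\succeq I$ gives
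\[
 \ip z{A_0z}\ge\Delta\norm{Dz}^2\ge\Delta\norm z^2 .
\]
By the min-max principle, the second eigenvalue of $A_0$ is at least $\Delta$. Moreover,
\[
 A=A_0+(E_0-E)D^2,\qquad\norm{A-A_0}=\abs{E_0-E}/w\le\sigma\Delta .
\]
Weyl's inequality now gives (i).

Both $P$ and $\phi_0\phi_0^\dagger$ are rank-one projectors, so (i) implies
\[
 \norm{P-\phi_0\phi_0^\dagger}=\norm{(I-P)\phi_0}
 \le\frac{\norm{A\phi_0}}{(1-\sigma)\Delta}\le\frac{\sigma}{1-\sigma}\le2\sigma .
\]
This proves (ii).

Let $\phi$ be the ground state of $A$. Positivity of $A_0$ and the variational principle give
\[
 (E_0-E)\ip\phi{wD^2\phi}\le w\lambda\le(E_0-E)\ip{\phi_0}{wD^2\phi_0}.
\]
We have $xx^\dagger\preceq wD^2\preceq I$, while $\abs{\ip x\phi}^2\ge1/3$ and $\abs{\ip x{\phi_0}}^2\ge1/2$. Thus both inner products in the display lie in $[1/3,1]$, which proves (iii).
\end{proof}

\begin{lemma}[Implementation]\label{lem:impl}
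Let $(x,w,E)$ be $\sigma_0$-accurate. After classical preprocessing in time $\tO(Mk)$, the matrices $P$ and $e^{iA/\Delta}$ are block-encoded with normalization $1$ by $(\kappa,Mk)$-circuits.
\end{lemma}

\begin{proof}
Compute $\rho\coloneqq\ip x{Hx}$ and $r\coloneqq Hx-\rho x$ classically. The vector $r$ has at most $(M+1)k$ nonzero entries. Expanding \eqref{eq:A} gives
\begin{equation}\label{eq:blocks}
 A=\frac{\rho-E}{w}\,xx^\dagger+\frac{rx^\dagger+xr^\dagger}{\sqrt w}+QHQ-EQ .
\end{equation}
The component of $x$ orthogonal to $\psi$ has squared norm at most $w$, and $0\preceq H-E_0\preceq2\alpha I$. Therefore
\[
 0\le\rho-E_0\le2\alpha w,\qquad\norm r=\norm{Q(H-E_0)x}\le2\alpha\sqrt w .
\]
Let $V_x$ and $V_r$ prepare $x$ and $r/\norm r$ as in Lemma~\ref{lem:batch}. If $r=0$, omit the terms containing $r$. The products $V_x|0\rangle\langle0|V_x^\dagger$, $V_r|0\rangle\langle0|V_x^\dagger$, and $V_x(I-|0\rangle\langle0|)V_x^\dagger$ give block-encodings of $xx^\dagger$, $rx^\dagger/\norm r$, and $Q$ with normalization $1$. Hence \eqref{eq:blocks} gives a $(1,Mk)$-circuit that block-encodes $A$ with normalization
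\[
 \frac{\abs{\rho-E}}{w}+\frac{2\norm r}{\sqrt w}+\alpha+\abs E\le8\alpha+2\sigma_0\Delta\le9\alpha .
\]
Apply Fact~\ref{fact}(a) with $t=1/\Delta$. By Lemma~\ref{lem:stretch}(i), Fact~\ref{fact}(b) applies with $\mu=\Delta/2$ and $g=\Delta/4$. Finally, $P$ is the average of the resulting reflection and $I$.
\end{proof}

We can now analyze the two subroutines.

\begin{lemma}[Energy step]\label{lem:estep}
Let $(x,w,E)$ be $\sigma_0$-accurate and $0<\sigma\le\sigma_0$. Then $\textup{\textsc{Energy}}(x,w,E,\sigma)$ takes time $\tO(M\kappa(k+1/\sigma))$, and its output $E'$ makes $(x,w,E')$ $\sigma$-accurate.
\end{lemma}

\begin{proof}
The amplitude being estimated equals $\ip x{Px}e^{i\lambda/\Delta}$, and its modulus is at least $1/3$. Therefore
\[
 \abs{\arg\hat a-\lambda/\Delta}\le\arcsin(\sigma/10)\le\sigma/6 .
\]
Let $q\coloneqq\abs{E-E_0}/(w\Delta)$. By Lemma~\ref{lem:stretch}(iii), one round replaces $q$ by a number at most $2q/3+\sigma/6$. The triple thus remains $\sigma_0$-accurate, and after $t$ rounds $q\le(2/3)^t\sigma_0+\sigma/2$. Since $\log(3/2)>1/3$, the prescribed number of rounds gives $q\le\sigma$. The time bound follows from Lemmas~\ref{lem:scalar} and~\ref{lem:impl}.
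\end{proof}

\begin{lemma}[Vector step]\label{lem:vstep}
Let $(x,w,E)$ be $\sigma_0$-accurate, and suppose $\tau_k(\psi)\le10^{-4}w$. Then $\textup{\textsc{Vector}}(x,w,E)$ takes time $\tO(M\kappa k)$, and its output $x'$ satisfies $T(x')^2\le w/2$.
\end{lemma}

\begin{proof}
The time bound follows from Lemmas~\ref{lem:tomo} and~\ref{lem:impl}. Since $\norm{\bar\psi}^2\le2$, we have $\sqrt{\tau_k(\bar\psi)}\le0.015\sqrt w$. By \eqref{eq:u}, $y_0$ is a combination of the $k$-sparse vector $x$ and of $\bar\psi$, and the coefficient of $\bar\psi$ is at most $1/\sqrt w$. Hence $\sqrt{\tau_{2k}(y_0)}\le0.015$. Lemmas~\ref{lem:tomo} and~\ref{lem:stretch}(ii) give
\[
 \norm{\hat y-y_0}\le\sqrt{\tau_{2k}(Px)}+\sigma_0+2\sigma_0\le0.015+5\sigma_0=0.02 .
\]

Let $p\coloneqq\ip x{y_0}\ge1/2$, $\hat p\coloneqq\ip x{\hat y}$, and $\hat u\coloneqq Q\hat y/\hat p$. Since $Qy_0=pu$,
\[
 \norm{\hat u-u}=\frac{\norm{Q(\hat y-y_0)+(p-\hat p)u}}{\abs{\hat p}}\le\frac{0.04}{0.48}<0.1 .
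\]
Thus $z=x+\sqrt w\,\hat u$ satisfies $\norm{z-\bar\psi}\le0.1\sqrt w$, and
\[
 \norm{\Trunc_k(z)-\bar\psi}\le\sqrt{\tau_k(z)}+\norm{z-\bar\psi}
 \le\sqrt{\tau_k(\bar\psi)}+2\norm{z-\bar\psi}\le\sqrt w/4 .
\]
Because $\norm{\bar\psi}\ge1$, the vector $\Trunc_k(z)$ is nonzero, and the sine of its angle with $\psi$ is at most $\sqrt w/4$. So $T(x')^2\le w/15$.
\end{proof}

The last lemma supplies the starting point. It is proved in Appendix~\ref{app}.

\begin{lemma}[Initialization]\label{lem:init}
The following can be done with probability at least $0.95$. In time $\tO(t_0)$, one obtains a number $E$ with $\abs{E-E_0}\le\sigma_0\Delta$, a $(\kappa,1)$-circuit that reflects about $\psi$, and one copy of $\psi$. If $\tau_k(\psi)\le10^{-4}$, then in additional time $\tO(M\kappa k)$ one obtains a $k$-sparse unit vector $x$ with $T(x)\le1$.
\end{lemma}

\subsection{Correctness proof for ground state energy estimation}

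\begin{proposition}\label{prop}
Suppose $\tau_k(\psi)\le10^{-4}w_*$. With probability at least $0.9$, Algorithm~\ref{alg} returns a $\sigma_*$-accurate triple with $w\le w_*$, in time $\tO(t_0+M\kappa(k+1/\sigma_*))$.
\end{proposition}

\begin{proof}
The initial triple is $\sigma_0$-accurate by Lemma~\ref{lem:init}. Inside the loop we have $w>w_*$, so Lemma~\ref{lem:vstep} gives $T(x')^2\le w/2$. Lemma~\ref{lem:estep} gives $\abs{E'-E_0}\le\sigma_0(w/2)\Delta$. The next triple is therefore $\sigma_0$-accurate. The loop runs $\lceil\log_2(1/w_*)\rceil$ times, and Lemma~\ref{lem:estep} applies to the final call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $\theta=\varepsilon/\Delta$. The minimizing $\ell$ in \eqref{eq:basic} is at most $k$, so $\tau_k(\psi)\le\tau_\ell(\psi)\le k\theta$. Set
\[
 w_*\coloneqq10^4k\theta,\qquad\sigma_*\coloneqq10^{-4}/k .
\]
If $w_*\le1$, Proposition~\ref{prop} gives $\abs{E-E_0}\le\sigma_*w_*\Delta=\varepsilon$ within the stated time. If $w_*>1$, take the copy of $\psi$ from Lemma~\ref{lem:init} and apply phase estimation to $e^{iH/\alpha}$. This takes time $\tO(M\alpha/\varepsilon)$, and $\alpha/\varepsilon=\kappa/\theta<10^4\kappa k$.
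\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Apply Proposition~\ref{prop} with $w_*=\eta$ and $\sigma_*=\sigma_0$. Then $1-\abs{\ip x\psi}^2\le T(x)^2\le\eta$.
\end{proof}

The query bounds follow from the same proofs. The algorithm makes $\tO(\kappa(\delta^{-1/2}+k))$ calls to $U_H$. Otherwise it accesses $H$ only through polylogarithmically many products $Hx$, each of which reads $k$ rows.

A smaller improvement on the Heisenberg rate needs no promise on $\norm\psi_1$.

\begin{corollary}
In the query model, fix $d$, $S$, $\delta$, and $\kappa$, and let $\gamma\coloneqq1-1/(1+\kappa\log(d+1))<1$. For $0<\varepsilon\le\Delta$, the energy $E_0$ can be estimated to error $\varepsilon$ with $\tO((\Delta/\varepsilon)^\gamma)$ queries, uniformly in the dimension.
\end{corollary}

\begin{proof}
The vector $(\alpha I-H)^t\vin$ has at most $\ell=S(d+1)^t$ nonzero entries. The tangent of its angle with $\psi$ is at most $\delta^{-1/2}(1-\Delta/(2\alpha))^t$, so $\tau_\ell(\psi)\le e^{-t/\kappa}/\delta$. Take $t=\lceil\gamma\log(1/\theta)/\log(d+1)\rceil$. Then \eqref{eq:basic} gives $K_\theta(\psi)\le(S(d+1)+1/\delta)\theta^{-\gamma}$, and Theorem~\ref{thm:energy} applies.
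\end{proof}

\section{Ground state expectation values}\label{sec:obs}

The energy of $x$ differs from $E_0$ at order $w$, whereas a general expectation value differs at order $\sqrt w$. This accounts for the change of exponent from $1/2$ to $2/3$. In this section, a step of a circuit may also be a block-encoding of $B$, which has normalization $1$ and takes time $\tO(M)$.

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Set $w_*\coloneqq10^4k^2\varepsilon^2$. Suppose first that $w_*>1$. Apply amplitude estimation \cite{BHMT} to the Hadamard test of the block-encoding of $B$ on $\psi$. This succeeds with probability at least $8/\pi^2$. It uses one copy of $\psi$ and $O(1/\varepsilon)=O(k)$ reflections about $\psi$, which Lemma~\ref{lem:init} provides.

Now suppose that $w_*\le1$. Apply Proposition~\ref{prop} with $\sigma_*=c/k$, where $c\le\sigma_0$ is a small constant. For the resulting triple, let
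\[
 p\coloneqq\ip x{y_0},\qquad a\coloneqq\operatorname{Re}\ip x{BQy_0},\qquad b\coloneqq\ip{y_0}{QBQy_0}.
\]
By \eqref{eq:u}, we have $u=Qy_0/p$ and $\norm u^2=1/p-1$. Therefore
\begin{equation}\label{eq:obs}
 \ip\psi{B\psi}=\frac{\ip{\bar\psi}{B\bar\psi}}{\norm{\bar\psi}^2}
 =\frac{\ip x{Bx}+2\sqrt w\,a/p+wb/p^2}{1+w(1/p-1)} .
\end{equation}
We compute $\ip x{Bx}$ classically. By Lemma~\ref{lem:stretch}(ii), replacing $y_0$ by $Px$ changes each of $p,a,b$ by at most $4\sigma_*$. After this replacement, each is the real part of an amplitude of a $(\kappa,Mk)$-circuit. Lemma~\ref{lem:scalar} thus estimates $p,a,b$ to error $5\sigma_*$ in time $\tO(M\kappa k)$.

Project the estimates onto the box $[1/2,1]\times[-1,1]^2$, which contains $(p,a,b)$, and substitute them into \eqref{eq:obs}. On this box, the numerator has modulus at most $9$, the denominator is at least $1$, and all their partial derivatives are $O(\sqrt w)$. The error is therefore $O(\sqrt{w_*}\,\sigma_*)=O(c\varepsilon)$, which is at most $\varepsilon$ for small $c$.
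\end{proof}

\section{Query lower bounds}\label{sec:lower}

All lower bounds in this section concern quantum algorithms that succeed with probability at least $2/3$ in the query model.

\subsection{A lower bound near every gapped Hamiltonian}

An algorithm for a single Hamiltonian can simply print the answer. We therefore require correctness on small diagonal perturbations of $H$ as well.

\begin{theorem}\label{thm:local}
Let $H$ have a nondegenerate ground state $\psi$ and gap at least $\Delta$. Let $0<\theta=\varepsilon/\Delta\le1/100$. There is a finite family of matrices $H+V$, with $V$ diagonal and $0\preceq V\preceq(\Delta/10)I$, that has the following properties.
\begin{enumerate}
\item[(i)] Each member has gap at least $0.9\Delta$ and a ground state $\psi'$ satisfying
\[
 \norm{\psi'-\psi}^2\le\min\{1/50,\,2\theta K_\theta(\psi)\},\qquad K_\theta(\psi')\le6K_\theta(\psi).
\]
\item[(ii)] Estimating the ground state energy to error $\varepsilon$ on this family requires $\Omega(K_\theta(\psi))$ queries, even if $H$ and $\psi$ are known.
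\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{thm:energy} applies to this family with $\vin=\psi$ and $k=\lceil6K_\theta(\psi)\rceil$. The two bounds match up to logarithms when $d$ and $\kappa$ are polylogarithmic.

\begin{proof}
\emph{The blocks.} Let $\mu\coloneqq100\theta\le1$, and call $\abs{\psi_i}^2$ the weight of the label $i$. Each label of weight at least $\mu$ forms a block by itself. Group the other labels greedily into blocks of weight in $[\mu,2\mu)$, leaving less than $\mu$ unassigned. Let there be $N$ blocks, with coordinate projectors $\Pi_j$ and weights $\mu_j\ge\mu$. Then $N\ge1$ and $N\mu\le1$. Each block contributes between $1$ and $2$ to $K_\mu(\psi)$, and the unassigned labels contribute less than $1$. Since $K_\mu\le K_\theta\le100K_\mu$,
\begin{equation}\label{eq:N}
 N\le K_\theta(\psi)\le300N .
\end{equation}
For $s\in\{0,1\}^N$, define
\[
 H_s\coloneqq H+V_s,\qquad V_s\coloneqq\frac\Delta{10}\sum_{j=1}^Ns_j\frac{\mu}{\mu_j}\Pi_j .
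\]

\emph{The ground states.} The lowest eigenvalue $E_s$ of $H_s$ is at most $E_0+\Delta/10$, and all others are at least $E_0+\Delta$. So the gap is at least $0.9\Delta$, and the ground state $\psi_s$ satisfies
\[
 1-\abs{\ip{\psi_s}\psi}^2\le\frac{\norm{(H_s-E_0)\psi}^2}{\Delta^2}
 =\frac{\norm{V_s\psi}^2}{\Delta^2}\le\frac{N\mu}{100}.
\]
Choose its phase so that $\ip{\psi_s}\psi\ge0$. Then
\begin{equation}\label{eq:close}
 \norm{\psi_s-\psi}^2\le N\mu/50=2\theta N .
\end{equation}
Applying $\abs{a+b}^2\le2\abs a^2+2\abs b^2$ to each term of \eqref{eq:K} gives $K_\theta(\psi_s)\le2K_\theta(\psi)+2\norm{\psi_s-\psi}^2/\theta$. With \eqref{eq:N} and \eqref{eq:close}, this proves (i).

\emph{The energies.} Call block $j$ \emph{depleted at $s$} if $\norm{\Pi_j\psi_s}^2<\mu_j/4$. Such a block contributes at least $\mu/4$ to the left side of \eqref{eq:close}, so at most $0.08N$ blocks are depleted at any $s$. Consider an edge $\{s,s'\}$ of the hypercube with $s_j=0$ and $s'_j=1$. Call it \emph{good} if block $j$ is not depleted at $s'$. At most $0.08N2^N$ of the $N2^{N-1}$ edges are not good, so a fraction at least $0.84$ are good. On a good edge, the variational principle for $H_s$ gives
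\[
 E_{s'}-E_s\ge\ip{\psi_{s'}}{(H_{s'}-H_s)\psi_{s'}}\ge\frac{\Delta\mu}{40}>2\varepsilon .
\]

\emph{The adversary argument.} Let $\Psi_s$ be the current state of the algorithm on input $H_s$, with measurements deferred. Let $\Phi$ be the sum of $\abs{\ip{\Psi_s}{\Psi_{s'}}}$ over all edges. Initially $\Phi=N2^{N-1}$. The two ends of a good edge have disjoint sets of correct answers, so their final states have overlap at most $2\sqrt2/3$. Hence $\Phi$ must decrease by at least $0.84(1-2\sqrt2/3)N2^{N-1}$.

Let $q_j(s)$ be the probability that the next query on input $H_s$ addresses a row in block $j$. Across an edge in direction $j$, the two oracles differ only on those rows. One query therefore changes the term of this edge by at most $2\sqrt{q_j(s)q_j(s')}\le q_j(s)+q_j(s')$. Since $\sum_jq_j(s)\le1$, it changes $\Phi$ by at most $2^N$. At least $N/50$ queries are needed, and \eqref{eq:N} gives (ii).
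\end{proof}

\subsection{Tight bounds under the $\ell_1$ promise}

\begin{theorem}\label{thm:minimax}
There is a constant $c>0$ with the following property. Let $\chi\ge4$ and $0<\varepsilon\le c/\log\chi$. Consider the Hamiltonians of any dimension that have at most five nonzero entries per row, entries of modulus at most $1$, a nondegenerate ground state $\psi$, gap at least $c/\log^2(\chi/\varepsilon)$, and
\[
 \norm\psi_1^2\le\chi,\qquad\abs{\psi_0}^2\ge1/2 .
\]
Up to factors polylogarithmic in $\chi/\varepsilon$, the quantum query complexity on this class is
\begin{enumerate}
\item[(a)] $\min\{\sqrt{\chi/\varepsilon},\,1/\varepsilon\}$ for estimating $E_0$ to error $\varepsilon$;
\item[(b)] $\min\{\chi^{1/3}\varepsilon^{-2/3},\,1/\varepsilon\}$ for estimating $\ip\psi{X_1\psi}$ to error $\varepsilon$, where $X_1$ is the Pauli $X$ on the first qubit;
\item[(c)] $\chi/\varepsilon$ for outputting a classical description of $\psi$ with infidelity at most $\varepsilon$.
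\end{enumerate}
\end{theorem}

The upper bounds are Theorems~\ref{thm:energy}--\ref{thm:vector} with $\vin=e_0$. In (a), use the smaller of $\varepsilon$ and the gap bound as the target error. For the lower bounds we use two known facts about queries to a string of $N$ signs. Deciding whether their sum is positive takes $\Omega(N)$ queries \cite{BBC}. A $q$-query algorithm can identify at most $\frac32\sum_{i\le q}\binom Ni$ strings, each with probability at least $2/3$ \cite{FGGS}.

\begin{proof}[Proof of the lower bounds]
\emph{The instances.} Let $N=2^h$ with $h\ge1$, let $s\in\{-1,1\}^N$, and set
\[
 g^2\coloneqq\frac1{400}\min\Bigl\{\frac\chi N,\frac1h\Bigr\},\qquad\Delta_h\coloneqq\frac1{16(h+1)^2}.
\]
Take two complete binary trees of height $h$ that share their $N$ leaves. Direct the edges from the first root towards the second root $o$, and give each the weight $1/\sqrt2$. Multiply the weight of the edge entering leaf $j$ by $s_j$. Add a vertex $0$ with an edge of weight $g$ to the first root. There are $3N-1$ vertices. Let $\Gamma$ map each vertex to the weighted sum of its out-neighbors, and define the history-state Hamiltonian
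\[
 H^{s}\coloneqq\tfrac14(I-\Gamma)^\dagger(I-e_0e_0^\dagger)(I-\Gamma).
\]
Label vertex $0$ by $00\cdots0$, label $o$ by $10\cdots0$, and give all other vertices labels beginning with $0$. On unused labels, let $H^s$ be diagonal with entries $1/2$.

The matrix $\Gamma$ maps each layer to the next by a contraction, and $\Gamma^{2h+2}=0$. Hence $\norm{H^s}\le1$ and $\norm{(I-\Gamma)^{-1}}\le2h+2$. The diagonal entries of $H^s$ are at most $1/2$. A row involves only the vertex itself, its at most three neighbors, and at most one other vertex with the same out-neighbor. So it has at most five nonzero entries, and it can be computed with $O(1)$ queries to $s$.

If $y$ is supported on the vertices other than $0$, then so is $(I-\Gamma)y$, and thus $\ip y{H^sy}\ge\Delta_h\norm y^2$. The ground state $\psi^s$ is therefore the normalization of the kernel vector $z=\sum_t\Gamma^te_0$, and the gap is at least $\Delta_h$. We have
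\[
 z_0=1,\qquad z_{\text{leaf }j}=\frac{gs_j}{\sqrt N},\qquad z_o=\frac gN\sum_js_j .
\]
On each of the $2h+1$ layers of the trees, $z$ has norm at most $g$. Using the Cauchy--Schwarz inequality on each layer for the second bound,
\begin{equation}\label{eq:z}
 1\le\norm z^2\le1+(2h+1)g^2\le1.01,\qquad\norm z_1\le1+7g\sqrt N\le0.85\sqrt\chi .
\end{equation}

In the three parts, we take the largest $N$ for which, respectively,
\begin{equation}\label{eq:choice}
 \text{(a) }\ \varepsilon\le\frac{\Delta_hg^2}{2N},\qquad
 \text{(b) }\ \varepsilon<\frac gN,\qquad
 \text{(c) }\ \varepsilon<\frac{g^2}{16}.
\end{equation}
For small $c$, each condition holds at $N=2$. Each forces $N\le\chi/\varepsilon$, so $\Delta_h\ge c/\log^2(\chi/\varepsilon)$ and $H^s$ belongs to the class. By maximality, $N$ is at least the claimed bound up to logarithms. In (c), this uses the assumption $\varepsilon\le c/\log\chi$, which ensures $\varepsilon<1/(6400h)$ for all $h\le1+\log_2(\chi/\varepsilon)$. It remains to show that each task needs $\Omega(N)$ queries.

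\emph{Part (a).} Apply Theorem~\ref{thm:local} to the instance with all signs $+1$, with ground state $\psi$ and $\theta=\varepsilon/\Delta_h\le g^2/(2N)\le1/100$. Each leaf has weight at least $\theta$, so $N\le K_\theta(\psi)\le3N$. This gives the bound $\Omega(N)$, once we check that the perturbed Hamiltonians belong to the class.

The conditions on sparsity, entries, and gap still hold for small $c$. A perturbed ground state $\psi'$ is nondegenerate and overlaps $\psi$, so it is supported on the $3N-1$ vertices. Hence
\[
 \norm{\psi'-\psi}_1\le\sqrt{3N}\sqrt{6\theta N}\le3g\sqrt N\le0.15\sqrt\chi .
\]
With \eqref{eq:z}, this gives $\norm{\psi'}_1^2\le\chi$. Also $\abs{\psi'_0}\ge0.99-1/\sqrt{50}>1/\sqrt2$.

\emph{Part (b).} By the choice of labels, $\ip{\psi^s}{X_1\psi^s}=2z_o/\norm z^2$. This is at most $0$ if $\sum_js_j\le0$, and at least $2g/N$ otherwise. An estimate with error less than $g/N$ decides which case holds, and so needs $\Omega(N)$ queries.

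\emph{Part (c).} By the Gilbert--Varshamov bound, there are $2^{\Omega(N)}$ sign strings at pairwise Hamming distance at least $N/4$. For two of them, the leaves alone give $\norm{\psi^s-\psi^{s'}}^2\ge g^2/2$. By \eqref{eq:z}, the inner product of these real vectors lies in $[0,1]$, so
\[
 1-\ip{\psi^s}{\psi^{s'}}^2\ge1-\ip{\psi^s}{\psi^{s'}}\ge g^2/4 .
\]
Their trace distance is thus at least $g/2>2\sqrt\varepsilon$. A description with infidelity at most $\varepsilon$ identifies the string, and so needs $\Omega(N)$ queries.
\end{proof}

\section{Discussion}

For gapped Hamiltonians, the promise that makes GLHP classically easy also lowers its quantum cost. A comparison of TPM with quantum algorithms on such instances should therefore use the rate $\varepsilon^{-1/2}$ in place of $\varepsilon^{-1}$. We close with two questions that we have not resolved.

The first is the dependence on the gap. Our energy bound contains the term $M\alpha\sqrt{\chi/(\Delta\varepsilon)}$, which improves on phase estimation only when $\varepsilon<\Delta/\chi$. Without a gap promise, and for constant $\chi$, $\delta$, and sparsity, the exponent of $1/\varepsilon$ in the query complexity lies between $1/2$ and $1$, by Theorem~\ref{thm:minimax} and \cite{LT}. We do not know its value.

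The second is space. Our algorithm stores its tables in qubits and runs about $k$ copies of the system at once. It would be interesting to know whether the Heisenberg rate can be beaten in gate count with a number of qubits that is only polylogarithmic in $1/\varepsilon$.

\appendix

\section{Proof of the initialization lemma}\label{app}

Preparing each of $k$ copies of $\psi$ from $\vin$ would cost $kt_0$. We avoid this by preparing one copy from $\vin$ and then learning a sequence of better guiding states.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
\emph{One copy.} By \cite[Theorem 8]{LT}, $\tO(\kappa/\sqrt\delta)$ uses of $U_H$ and $\tO(1/\sqrt\delta)$ uses of a circuit preparing $\vin$ give $\abs{E-E_0}\le\sigma_0\Delta$ with probability at least $0.99$. Fact~\ref{fact}(b), with $\mu=E+\Delta/2$ and $g=\Delta/4$, then gives the reflection about $\psi$. Fact~\ref{fact}(c) turns $\vin$ into $\psi$. The total time is $\tO(t_0)$.

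\emph{A first guide.} Now assume $\tau_k(\psi)\le10^{-4}$. Call a label \emph{heavy} if its weight $\abs{\psi_i}^2$ is at least $p_0\coloneqq1/(100k)$. The labels that are not heavy have total weight at most $kp_0+\tau_k(\psi)<0.02$. Measuring the copy of $\psi$ thus gives, with probability at least $0.98$, a basis vector $v$ with $\abs{\ip v\psi}^2\ge p_0$.

\emph{Doubling the overlap.} Let $m_p\coloneqq\lceil3\lceil400pk\rceil/\vartheta\rceil$, which is $\tO(pk)$ for $p\ge p_0$. Suppose that we know an $m_p$-sparse unit vector $v$ with $\abs{\ip v\psi}^2\ge p$, where $p_0\le p\le1/8$. Choose the phase of $\psi$ so that $\ip v\psi>0$. By Fact~\ref{fact}(c), a $(\kappa/\sqrt p,m_p)$-circuit prepares $\psi$. Measure $m_p$ copies, and let $F$ be the set of outcomes.

As long as the labels seen so far have weight less than $4p\le1/2$, the next outcome is a new heavy label with probability at least $1/3$. At most $\lceil400pk\rceil$ such outcomes are needed to reach weight $4p$. The expected number of samples needed is therefore at most $3\lceil400pk\rceil$. By Markov's inequality, the coordinate projector $\Pi_F$ satisfies $\norm{\Pi_F\psi}^2\ge4p$ with probability at least $1-\vartheta$.

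After preparing $\psi$, apply Fact~\ref{fact}(c) again, now with reflections about $\psi$ and $\Pi_F$. The two costs add, so a $(\kappa/\sqrt p,m_p)$-circuit prepares $y=\Pi_F\psi/\norm{\Pi_F\psi}$. Lemma~\ref{lem:tomo}, with $\ell=m_p$ and $\zeta=1/2$, gives a vector $\hat y$ supported in $F$ with $\norm{\hat y-y}\le1/2$. Its normalization $v'$ satisfies
\[
 \abs{\ip{v'}\psi}^2=\norm{\Pi_F\psi}^2\abs{\ip{v'}y}^2\ge4p\cdot\tfrac34\ge2p .
\]
We may therefore replace $(v,p)$ by $(v',2p)$. By Lemmas~\ref{lem:batch} and~\ref{lem:tomo}, this round takes time
\[
 \tO\bigl((\kappa/\sqrt p)\,Mpk\bigr)\le\tO(M\kappa k).
\]

\emph{The final vector.} After $O(\log(2k))$ rounds we have $p>1/8$, and a $(\kappa,k)$-circuit prepares $\psi$. Apply Lemma~\ref{lem:tomo} to it with $\ell=k$ and $\zeta=0.01$. The result satisfies $\norm{\hat y-\psi}\le0.02$, so
\[
 \norm{\Trunc_k(\hat y)-\psi}\le\sqrt{\tau_k(\psi)}+2\norm{\hat y-\psi}\le0.05 .
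\]
The normalization $x$ of $\Trunc_k(\hat y)$ therefore has $T(x)\le1$. The total failure probability is $0.01+0.02+O(\vartheta\log(2k))$, which is at most $0.05$ for a suitable inverse polylogarithmic $\vartheta$.
\end{proof}

\end{document}
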